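# How Many Unknowns Must an Equation Update in a Randomized Kaczmarz Algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous randomized Kaczmarz algorithm reads one equation of $Ax=b$ and changes one unknown, drawn from all those in the equation. We restrict each equation to $k$ unknowns, and let these unknowns, the sampling probabilities and the steplengths be optimized for the given $m\times n$ matrix. For Gaussian matrices with $n\le m\le n^2$ and $km\ge 2n$, the best number of iterations per digit is $\exp(\Theta(n/\sqrt{km}+\log n))$. The lower bound holds for every $k\ge1$ and every rotation-invariant ensemble. On a typical orthogonal matrix, every fixed pairing of equations with unknowns therefore needs $\exp(\Omega(\sqrt n))$ iterations per digit, while a random choice of unknown needs $O(n^2)$.

## 1 Introduction

Let
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{1}$$
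have a unique solution $x^*$, and let the rows $a_i^T$ of $A$ have unit length. The randomized Kaczmarz algorithm (RK) projects the iterate onto the hyperplane of a random equation. Its asynchronous variant AsyRK (Liu, Wright and Sridhar, 2014) writes just one number per iteration. It draws a row $i$, then an index $t$ uniformly from the support of $a_i$, and sets
$$x\leftarrow x-\gamma\,\|a_i\|_0\,a_{it}\,(a_i^Tx-b_i)\,e_t .$$
Let $\mu=\max_i\|a_i\|_0$, and let $\lambda_{\min}$ be the least eigenvalue of $A^TA$. With $\gamma=1/\mu$ and no delay, expanding the square gives
$$\mathbb E\|x_{j+1}-x^*\|^2\le\Big(1-\frac{\lambda_{\min}}{m\mu}\Big)\mathbb E\|x_j-x^*\|^2.\tag{2}$$

We ask whether $t$ has to range over the whole support. Suppose that each equation always updated the same unknown, as in the Gauss–Seidel method. The unknowns could then be divided among the threads, and no two threads would write to the same location. A theorem of Fisher and Fuller (1958) implies that some such assignment converges, with suitable steplengths. How fast is the best one? How much is gained by allowing $k$ unknowns per equation?

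The answer is root-exponential, even for well-conditioned systems. Write $N$ for the number of pairs (equation, unknown) in use. We prove that, for a typical matrix, $\exp(\Omega(n/\sqrt N))$ iterations per digit are necessary. For Gaussian matrices and $N\ge2n$, we match this exponent up to a constant factor, down to the polynomial regime.

The square root comes from a balance between two estimates. The mean iteration matrix is $I-BA$, where $B$ has at most $N$ nonzeros. Convergence on the time scale $e^K$ confines the eigenvalues of $BA$ to a half-annulus of logarithmic width $O(K)$. For fixed $B$ we bound the probability of this event by roughly $\exp(-cn^2/K)$. On the other hand, there are only $\exp(O(NK))$ essentially different choices of $B$.

Section 2 discusses earlier work, and Section 3 defines the algorithms. The results are stated in Section 4 and compared with known rates in Section 5. Section 6 extends the lower bound to sparse preconditioners, and Section 7 concludes. Proofs are in Appendix A.

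### Notation and Assumption

- $\|\cdot\|$ is the Euclidean or spectral norm, $\|a\|_0$ counts nonzeros, and $e_t$ is a coordinate vector.
- $\sigma_{\min}$ is the least singular value, and $\preceq$ is the semidefinite order.
- $c$ and $C$ are positive absolute constants that may change from line to line.
- A *standard Gaussian* matrix has independent real $\mathcal N(0,1)$ entries.
- $\Omega_K=\{z\in\mathbb C:\operatorname{Re}z>0,\ e^{-K}<|z|<e^K\}$.

**Assumption 1.**

- $n$ exceeds a sufficiently large absolute constant, and $n\le m\le n^2$.
- $A$ has unit rows and full column rank, and (1) is consistent.
- $A$ is random and *right-invariant*: $AQ$ has the same law as $A$ for every fixed orthogonal $Q$.

Examples are row-normalized Gaussian matrices and Haar orthogonal matrices. More generally, one may take any fixed normalized system of full column rank and rotate its coordinates at random. Such a rotation does not change the rate of RK.

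## 2 Related Work

Strohmer and Vershynin (2009) proved linear convergence of RK in mean square. Liu, Wright and Sridhar (2014) introduced AsyRK and obtained essentially the rate (2) under bounded delays.

The closest work is that of Razaviyayn, Hong, Reyhanian and Luo (2019). They observe that the convergence of Gauss–Seidel depends on the matching of equations to unknowns, and give $2\times2$ examples of divergence. They set aside the search through $n!$ matchings and sample from all pairs instead, obtaining a rate like (2). Lorenz, Rose and Schöpfer (2018) give convergence conditions for RK with update directions other than the rows. Beznosikov et al. (2023) show that keeping only the largest gradient coordinate can cause divergence. We know of no earlier superpolynomial lower bound that allows the assignment and all parameters to be optimized.

Fisher and Fuller (1958) proved that if the leading principal minors of a real square matrix are nonzero, then multiplication by some real diagonal matrix makes all its eigenvalues positive; see also Ballantine (1970). Every nonsingular matrix meets this hypothesis after a row permutation. The theorem is qualitative, and its standard proof gives each unknown its own time scale.

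Dereziński, Epperly and Meyer (2026) prove lower bounds on the number of matrix-vector products needed to solve (1). Those bounds concern access to $A$. Here the designer knows $A$ completely, and the restriction is on the form of the update.

Our lower bound uses the real Schur change of variables, as in Edelman (1997). Large deviations for the spectrum of a real Gaussian matrix were established by Ben Arous and Zeitouni (1998). Half-plane constraints for Ginibre and elliptic ensembles are studied in the recent preprints arXiv:2612.26139 and arXiv:2612.41464. We need an estimate that remains valid after multiplication by an arbitrary, possibly very ill-conditioned, matrix.

Our upper bound combines several classical ideas. Spacing points geometrically to obtain a root-exponential bound goes back to Newman (1964). Cauchy matrices govern the conditioning of pole placement (Mehrmann and Xu, 1996). We also use the matrix Blaschke products of Potapov (1955), the Lyapunov inequality for state feedback (Boyd et al., 1994), and eigenvalue estimates of Banks et al. (2020).

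## 3 Algorithm

A *scheme* consists of a set $\mathcal P$ of pairs $(i,t)$, a probability distribution $(p_{it})$ on $\mathcal P$, and real coefficients $s_{it}$ of either sign. All of these may depend on $A$ in any way. The *size* of the scheme is $|\mathcal P|$. Its *width* is the largest number of pairs that share a row index $i$.

**Algorithm 1.** Given a scheme and $x_0$, repeat for $j=0,1,\dots$:

1. Draw $(i,t)\in\mathcal P$ with probability $p_{it}$, independently of earlier draws.
2. Set $x_{j+1}=x_j-s_{it}\,(a_i^Tx_{j-\tau_j}-b_i)\,e_t$.

The delays $0\le\tau_j\le\min\{j,\tau\}$ are fixed independently of the draws. AsyRK is a scheme of width $\mu$. Randomized Gauss–Seidel, with any pairing and any relaxation parameters, has width one.

A guarantee for all delays up to $\tau$ must cover the case $\tau_j\equiv0$, so we prove the lower bound in that case. For zero delays define
$$\varrho=\sup_{x_0}\ \limsup_{j\to\infty}\big(\mathbb E\|x_j-x^*\|^2\big)^{1/j},\qquad T=\frac1{1-\varrho},$$
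with $T=\infty$ if $\varrho\ge1$. Here $A$ is fixed, and the expectation is over the draws. We call $T$ the *relaxation time*. Up to a constant factor, it is the asymptotic number of iterations per digit. It also controls finite runs: if $j$ iterations halve the mean square error from every start, then $1-j/T\le\varrho^j\le1/2$, so $j\ge T/2$.

## 4 Main Results

The first result applies simultaneously to all schemes of a given size.

**Theorem 1.** *Let Assumption 1 hold and let $N\ge n$. With probability at least $1-e^{-n}$ over $A$, every scheme of size at most $N$ satisfies*
$$\log T\ge\max\Big\{\frac{c\,n}{\sqrt N},\ \log n\Big\}.$$

For a Haar orthogonal matrix, which has condition number one, every scheme of width one thus has $T\ge e^{c\sqrt n}$. By (2), AsyRK has $T\le n^2$ on the same matrix.

The next result shows that the exponent has the right order. Uniform sampling is enough, and delays are allowed.

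**Theorem 2.** *Let $A$ be a row-normalized standard Gaussian matrix satisfying Assumption 1. Let $1\le k\le n$ and $km\ge2n$, and put $K_0=n/\sqrt{km}+\log n$. With probability at least $1-C/n$, the following holds. For every $\tau\ge0$ there is a scheme with $k$ pairs in each row and $p_{it}=1/(km)$ such that, for all delays bounded by $\tau$, all $x_0$ and all $j$,*
$$\mathbb E\|x_j-x^*\|^2\le e^{CK_0}\Big(1-\frac{e^{-CK_0}}{\tau+1}\Big)^j\|x_0-x^*\|^2.$$

Let $T_k(A)$ be the infimum of $T$ over schemes of width at most $k$. Such schemes have size at most $km$, so the two theorems combine as follows.

**Corollary 3.** *Under the hypotheses of Theorem 2, with probability at least $1-C/n$,*
$$c\Big(\frac n{\sqrt{km}}+\log n\Big)\le\log T_k(A)\le C\Big(\frac n{\sqrt{km}}+\log n\Big).$$

Polynomial relaxation time is therefore possible exactly when $km=\Omega(n^2/\log^2n)$. For square systems the required width has order $n/\log^2n$. With one unknown per equation, the required number of equations has order $n^2/\log^2n$.

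Theorem 1 rests on the following estimate, which makes no assumption about singular values.

**Theorem 4.** *Let $M$ be any right-invariant random real $n\times n$ matrix, with $n\ge2$, and let $K\ge\log n$. Then*
$$\mathbb P(\text{all eigenvalues of }M\text{ lie in }\Omega_K)\le\exp(-cn^2/K+CnK).$$

## 5 Comparison

Table 1 concerns a row-normalized Gaussian matrix with $m=2n$. With high probability its condition number is bounded and $\lambda_{\min}=\Theta(1)$.

| Algorithm | Unknowns available to an equation | Writes per iteration | Relaxation time |
|---|---|---|---|
| RK | $n$ | $n$ | $O(n)$ |
| AsyRK; Razaviyayn et al. (2019) | $n$ | $1$ | $O(n^2)$ |
| Best scheme of width $k$ | $k$ | $1$ | $\exp(\Theta(\sqrt{n/k}+\log n))$ |
| Best fixed assignment | $1$ | $1$ | $\exp(\Theta(\sqrt n))$ |

*Table 1. The last two rows follow from Corollary 3.*

Writing one coordinate per iteration costs only a polynomial factor, whereas fixing that coordinate costs a root-exponential one. The schemes of Theorem 2 serve to establish sharpness. They are not practical solvers, since constructing them involves dense matrix inversions.

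The obstruction also occurs for sparse matrices when, as in AsyRK, an equation updates only unknowns in its support. Take a block diagonal matrix whose blocks all equal one typical $\mu\times\mu$ orthogonal matrix, with $\mu$ large. A scheme of width $k<\mu$ induces a scheme on each block, in which the idle steps count as one extra pair with coefficient zero. Theorem 1 gives $\log T\ge c\sqrt{\mu/k}$, while (2) gives $T\le n\mu$ for AsyRK.

## 6 Extension to Sparse Preconditioners

The synchronous counterpart of Algorithm 1 is $x_{j+1}=x_j-B(Ax_j-b)$, with a sparse preconditioner $B$. It must either converge very slowly or pass through a very large transient.

**Theorem 5.** *Let Assumption 1 hold with $m=n$, and let $N\ge n$. With probability at least $1-e^{-n}$, the following holds. If a real matrix $B$ with at most $N$ nonzeros and a number $R>1$ satisfy*
$$\|(I-BA)^j\|\le R\,(1-1/R)^j\quad\text{for all }j\ge0,\tag{3}$$
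*then $\max\{R,n,\|A^{-1}\|\}\ge\exp(cn/\sqrt N)$.*

For Gaussian $A$ and $N=kn$ with $2\le k\le n$, this is sharp. Apply Jensen's inequality to Theorem 2 with $\tau=0$. The mean iteration then satisfies (3) with $\log R\le C(\sqrt{n/k}+\log n)$.

## 7 Conclusion

The random choice of coordinate in AsyRK cannot be replaced by a well-chosen short list. For Gaussian systems we have determined the cost of lists of length $k$, up to a constant factor in the exponent, whenever $km\ge2n$. For $k=1$ and $m<2n$ the lower bound holds, but we have no matching upper bound. The lower bounds concern stationary iterations. They do not cover time-varying steplengths, residual-dependent choices, or auxiliary memory.

## A Proofs

### Proof of Theorem 4

We first show that points confined to $\Omega_K$ have a small normalized Vandermonde product.

**Lemma 6.** *Let $K\ge\log n$, and divide $\lambda_1,\dots,\lambda_n\in\Omega_K$ into groups of size at most two. Taking the product over pairs $j<l$ in different groups,*
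$$\prod\frac{|\lambda_j-\lambda_l|}{\max(|\lambda_j|,|\lambda_l|)}\le\exp(-cn^2/K+CnK).$$

*Proof.* Write $\lambda_j=e^{u_j+\mathrm i\theta_j}$ with $|u_j|<K$ and $|\theta_j|<\pi/2$. For integers $p\ge1$ put
$$S_p=\sum_{j,l}e^{-p|u_j-u_l|}\cos p(\theta_j-\theta_l),\qquad f_p(y)=\sum_je^{\mathrm ip\theta_j}e^{-p(y-u_j)}\mathbf 1_{y\ge u_j}.$$
Direct integration gives $S_p=2p\int|f_p|^2\ge0$. Let $\psi$ equal $0$ for $y<-K$, equal $p$ on $[-K,K]$, and equal $2pe^{-p(y-K)}$ for $y>K$. Then $\int f_p\psi=\sum_je^{\mathrm ip\theta_j}$ and $\int\psi^2=2p(1+pK)$. Hence
$$\Big|\sum_je^{\mathrm ip\theta_j}\Big|^2\le(1+pK)S_p.$$
Since $2\cos\theta-\cos2\theta\ge1$ for $|\theta|\le\pi/2$, we obtain
$$n\le2\sqrt{(1+K)S_1}+\sqrt{(1+2K)S_2}\le\sqrt{(8K+6)(S_1+S_2/2)}.$$

Put $w_{jl}=e^{-|u_j-u_l|+\mathrm i(\theta_j-\theta_l)}$ and $r=e^{-1/n}$. Expanding the logarithm,
$$\sum_{j,l}\log|1-rw_{jl}|=-\sum_{p\ge1}\frac{r^p}pS_p\le-\frac{r^2n^2}{8K+6}.$$
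At most $2n$ terms on the left have both indices in one group, and each is at least $\log(1-r)\ge-\log(2n)$.

The factors in the lemma are $|1-w_{jl}|$. For $|w|\le1$ we have $r|1-w|^2\le|1-rw|^2$, because the difference is $(1-r)(1-r|w|^2)$. Twice the logarithm of the product is therefore at most $-r^2n^2/(8K+6)+2n\log(2n)+n/2$. ∎

We now prove the theorem. We may assume that $M$ has a right-invariant density $f$. Indeed, $M+\epsilon G$ has one when $G$ is an independent standard Gaussian matrix. The event in question is open, so Fatou's lemma lets us send $\epsilon$ to zero.

**Step 1: Change of variables.** Use diagonal blocks of size $n_j=2$, with a final block of size one if $n$ is odd. Let $\mathcal U$ be the space of real block upper triangular matrices $U$, and call their diagonal blocks $Z_j$. A factorization $M=QUQ^T$ with $Q$ orthogonal, taken modulo block diagonal orthogonal matrices, corresponds to an invariant flag of $M$ with these block sizes. Almost surely $M$ has distinct eigenvalues, and then it has at most $n!$ such flags.

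The differential of $QUQ^T$ is $Q(SU-US+dU)Q^T$, where $S$ is skew-symmetric with zero diagonal blocks. For $l>j$, block $(l,j)$ of $SU-US$ equals $S_{lj}Z_j-Z_lS_{lj}$ plus terms involving blocks of $S$ farther from the diagonal. The Jacobian is thus a constant multiple of
$$J(U)=\prod|\lambda-\lambda'|,$$
where the product runs over unordered pairs of eigenvalues from different blocks.

Let $\mathcal S\subset\mathcal U$ be any Borel set defined through the spectra of the blocks. By the area formula,
$$\mathbb E\,\#\{\text{flags with }U\in\mathcal S\}=\int_{\mathcal S}wJ\,dU,\qquad w(U)=C_n\int f(QUQ^T)\,dQ,$$
where $dQ$ is Haar measure and $C_n$ depends only on $n$. In particular $\int_{\mathcal U}wJ\le n!$. Right invariance of $f$ gives $w(UO)=w(U)$ for every block diagonal orthogonal $O$.

**Step 2: The Jacobian is small on the event.** Let $\mathcal U_+$ be the set on which every $\det Z_j>0$. On this set define
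$$\rho_j=(\det Z_j)^{1/n_j},\qquad J_0(U)=\prod_{j<l}\max(\rho_j,\rho_l)^{n_jn_l}.$$
Let $\mathcal S\subset\mathcal U_+$ consist of the matrices with spectrum in $\Omega_K$ and
$$\sum_j\ \sum_{\lambda\in\operatorname{spec}Z_j}\big|\log|\lambda|-\log\rho_j\big|\le2K.\tag{4}$$

If $M$ has distinct eigenvalues, all in $\Omega_K$, then one of its flags has $U\in\mathcal S$. To see this, pair each nonreal eigenvalue with its conjugate, and pair the real ones consecutively in increasing order. Only the real pairs contribute to (4). Their contributions are the lengths of disjoint subintervals of $(-K,K)$.

By (4), replacing each modulus by its $\rho_j$ changes the product of the denominators in Lemma 6 by a factor of at most $e^{2nK}$. Therefore
$$J\le\epsilon_0J_0\ \text{ on }\mathcal S,\qquad\epsilon_0=\exp(-cn^2/K+CnK).\tag{5}$$

**Step 3: The Jacobian is not small on average.** Fix $U\in\mathcal U_+$. Let $O_\theta$ rotate the $j$th two-dimensional block by the angle $\theta_j$, and fix the block of size one if there is one. Multiplying a $2\times2$ block $Z$ by a rotation preserves its determinant. The trace becomes a sinusoid in the angle, with amplitude
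$$(\|Z\|_F^2+2\det Z)^{1/2}\ge2\sqrt{\det Z}.$$
The $j$th two-dimensional block of $UO_\theta$ can thus be given the eigenvalues $\rho_je^{\pm\mathrm i\phi_j}$, for any $\phi_j$. For independent uniform $\phi_j$, Jensen's formula shows that the mean of $\log J$ is $\log J_0(U)$. Hence $\max_\theta J(UO_\theta)\ge J_0(U)$.

The function $J(UO_\theta)$ is the absolute value of a product of resultants. This product is a trigonometric polynomial of degree at most $n$ in each of $\lfloor n/2\rfloor$ angles. Each of its Fourier coefficients is bounded by the mean of its absolute value, so
$$\operatorname{mean}_\theta J(UO_\theta)\ge(2n+1)^{-n/2}J_0(U).$$
The map $U\mapsto UO_\theta$ preserves $\mathcal U_+$, the weight $w$ and Lebesgue measure. By (5), the probability in the theorem is at most
$$\int_{\mathcal S}wJ\le\epsilon_0\int_{\mathcal U_+}wJ_0\le\epsilon_0(2n+1)^{n/2}\int_{\mathcal U_+}wJ\le\epsilon_0(2n+1)^{n/2}\,n!.$$
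The last two factors are absorbed in $e^{CnK}$. ∎

### Proof of Theorem 1

Some coordinate $t$ is selected with probability at most $1/n$. Starting from $x^*+e_t$, the mean square error is at least $(1-1/n)^j$. Thus $T\ge n$.

Put $R=\exp(c_0n/\sqrt N)$, where $c_0\le1$ will be chosen below. We may assume $R>n$. Then $N\le n^2$ and $R\le e^{\sqrt n}$. Put $\delta=1/(4R)$ and $K=\log(17R)$.

Each row of $A$ is uniform on the sphere, so $\mathbb P(|a_{it}|\le\epsilon)\le\sqrt n\,\epsilon$. Outside an event of probability at most $n^4e^{-2n}$, we have $|a_{it}|\ge e^{-2n}$ for all $i,t$. Assume this, and suppose that some scheme of size at most $N$ has $T\le R$. We round its mean update to a member of a small deterministic family.

**Step 1: The mean update is bounded.** Let
$$M_{it}=I-s_{it}e_ta_i^T,\qquad\mathcal L(X)=\sum p_{it}M_{it}^TXM_{it}.$$
The mean square error after $j$ steps from $x^*+y$ is $y^T\mathcal L^j(I)y$. Since $\varrho\le1-4\delta$, the series $X=\sum_{j\ge0}(1-2\delta)^{-j}\mathcal L^j(I)$ converges, and
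$$X\succeq I,\qquad\mathcal L(X)\preceq(1-2\delta)X.\tag{6}$$
Now $M_{it}e_t=(1-s_{it}a_{it})e_t$, so (6) gives $p_{it}(1-s_{it}a_{it})^2\le1$. Define $B\in\mathbb R^{n\times m}$ by $B_{ti}=p_{it}s_{it}$ on $\mathcal P$ and zero elsewhere. Then
$$|B_{ti}|\le\frac{p_{it}+\sqrt{p_{it}}}{|a_{it}|}\le2e^{2n}.$$

**Step 2: Rounding.** Round each nonzero $|B_{ti}|$ down to an integer power of $1-\delta$, keeping its sign. The result has the form $B'_{ti}=(1-\delta_{it})B_{ti}$ with $0\le\delta_{it}\le\delta$.

Consider the random matrix $M'$ obtained by drawing $(i,t)$ and then taking $I$ with probability $\delta_{it}$ and $M_{it}$ otherwise. Its mean is $I-B'A$. Convexity and (6) give
$$(I-B'A)^TX(I-B'A)\preceq\mathbb E\,M'^TXM'\preceq\mathcal L(X)+\delta X\preceq(1-\delta)X.$$
The eigenvalues of $B'A$ therefore satisfy $|1-\lambda|\le1-\delta/2$. No bound on the condition number of $X$ is needed.

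Next obtain $B''$ by deleting the entries of $B'$ smaller than $e^{-4n^2}$ in modulus. Elsner (1985) proved that, for $n\times n$ matrices $P$ and $P'$, every eigenvalue of $P'$ lies within
$$(\|P\|+\|P'\|)^{1-1/n}\|P-P'\|^{1/n}$$
of an eigenvalue of $P$. For $B'A$ and $B''A$, this is at most $4n^2e^{2n}(n^2e^{-4n^2})^{1/n}\le\delta/4$. The spectrum of $B''A$ thus lies in the disc $|1-z|\le1-\delta/4$, which is contained in $\Omega_K$.

**Step 3: Union bound.** Each nonzero entry of $B''$ has at most $n^3$ possible positions and $40n^2R$ possible values. So $B''$ belongs to a deterministic family of at most $(1+40n^5R)^N\le e^{CNK}$ matrices. For each fixed member, $B''A$ is right-invariant. By Theorem 4 and $N\ge n$, the probability that some member has $\operatorname{spec}(B''A)\subset\Omega_K$ is at most
$$\exp(-cn^2/K+CNK).\tag{7}$$
We have $K\le2c_0n/\sqrt N$, so $NK\le4c_0^2n^2/K$. For small enough $c_0$, (7) is at most $\exp(-cn^2/(2K))\le\exp(-cn^{3/2}/4)$. Adding the exceptional probability $n^4e^{-2n}$ completes the proof. ∎

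### Proof of Theorem 2

Set
$$h=\min\{\lfloor km/n\rfloor-1,\lfloor n/2\rfloor\},\qquad q=n-h,\qquad K=\sqrt{n/h}+\log n,\qquad d=n/K.$$
Then $h\ge1$ and
$$K\le3K_0,\qquad K\le4d,\qquad d/h\le K.\tag{8}$$
Let $D=\operatorname{diag}(e^{-l/d})_{l=1}^q$, so that $e^{-K}I\preceq D\preceq I$. Call an event *likely* if its probability is at least $1-C/n$.

Each of $q$ unknowns will be updated by a single equation, with weights $D$. The other $h$ unknowns will each be updated by $n$ equations, and will act as a feedback control. We show that the weights separate the eigenvalues well, and then that this separation makes the control cheap. The first ingredient is a determinant estimate.

**Lemma 7.** *Let $G$ be standard Gaussian of order $q$, let $Z$ be a fixed complex matrix, and let $0<s\le1$. Then*
$$\mathbb E\,\frac{\mathbf 1\{\sigma_{\min}(Z+G)\ge s\}}{|\det(Z+G)|^2}\le\frac{2(4q/s^2)^4}{\mathbb E|\det(Z+G)|^2}.$$

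*Proof.* Let $S_t(X)=\mathbb E|\det(X+\sqrt t\,G)|^2$. Write $\mathsf e_j$ for the $j$th elementary symmetric function of the eigenvalues. Distinct minors of $G$ are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!$. Laplace expansion and the Cauchy–Binet formula give
$$S_t(X)=\sum_jj!\,t^j\,\mathsf e_{q-j}(X^*X)=\int_0^\infty e^{-y}P(y)\,dy,\qquad P(y)=\det(X^*X+tyI).$$

Let $\nabla$ and $\Delta$ act on the real parts of the entries of $X$. Then $\nabla\log P=2\operatorname{Re}[X(X^*X+tyI)^{-1}]$, whence
$$\|\nabla\log P\|_F^2\le4\operatorname{tr}(X^*X+tyI)^{-1}=\frac{4P'(y)}{tP(y)}.$$
Integration by parts gives $\int e^{-y}P'\le S_t$. By Cauchy–Schwarz, $\|\nabla S_t\|_F^2\le(4/t)S_t^2$.

Put $\epsilon=s^2/(2q)$, and for $0\le t\le1$ put $u(t)=\mathbb E\,[1/S_{1+\epsilon-t}(Z+\sqrt t\,G)]$. The polynomial $S_t\ge q!\,t^q$ satisfies $\partial_tS_t=\frac12\Delta S_t$. Differentiating under the expectation gives
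$$u'(t)=\mathbb E\,\frac{\|\nabla S_{1+\epsilon-t}\|_F^2}{S_{1+\epsilon-t}^3}\le\frac{4u(t)}{1+\epsilon-t}.$$
Thus $u(1)\le(2/\epsilon)^4u(0)\le(2/\epsilon)^4/S_1(Z)$. Finally, if $\sigma_{\min}(X)\ge s$, then
$$S_\epsilon(X)\le|\det X|^2\int_0^\infty e^{-y}(1+\epsilon y/s^2)^q\,dy\le2|\det X|^2.\qquad∎$$

**Lemma 8.** *Let $M=DG$, with $G$ standard Gaussian of order $q$. For some $g=e^{-CK}$, the following is likely. We have $\|M\|\le n$ and $M=V\Lambda V^{-1}$, with $\Lambda=\operatorname{diag}(\lambda_l)$ and $\|V\|\|V^{-1}\|\le1/g$. The eigenvalues are at least $g$ apart, and for every $j$,*
$$\prod_{l\ne j}\frac{|\lambda_j-\lambda_l|}{|\lambda_j|+|\lambda_l|}\ge e^{-Cd}.\tag{9}$$
*The columns of $V$ are unit vectors, real for real eigenvalues and conjugate for conjugate eigenvalues.*

*Proof.* We use this consequence of Banks et al. (2020, Theorems 1.6 and 1.7G). Let $M_0$ be a fixed real matrix of order $q$ with $1\le\|M_0\|\le q$, let $0<\gamma<1$, and let $G'$ be standard Gaussian. With probability $1-O(1/q)$, the matrix $M_0+\gamma q^{-1/2}G'$ has eigenvalue gaps at least $(\gamma/q)^C$ and an eigenvector matrix of condition number at most $(q/\gamma)^C$.

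Our $M$ has this form in law, with $\gamma=e^{-K}$ and an independent $M_0=(D^2-\gamma^2I/q)^{1/2}G''$. The norm bounds on $M_0$ and $M$ are likely. Normalizing the eigenvectors as stated costs at most a factor $n$ in the condition number. It remains to prove (9).

Let $\chi(z)=\det(zI-M)=\sum_j(-1)^jc_jz^{q-j}$. The coefficients are orthogonal in $L^2$, and $\mathbb Ec_j^2=j!\,\mathsf e_j(D^2)$. With $\xi=e^{-2/d}$, the generating function for partitions gives
$$1\le\frac{\mathsf e_j(D^2)}{\xi^{j(j+1)/2}}\le\prod_{l\ge1}\frac1{1-\xi^l}=\exp\sum_{p\ge1}\frac1{p(e^{2p/d}-1)}\le e^d.$$
Also $1\le\frac1{j!}\prod_{l\le j}\max(l,d)\le e^d$. Define
$$r_l=\sqrt{\max(l,d)}\;e^{-l/d},\qquad\Pi(r)=\prod_{l=1}^q\max(r,r_l).$$
Then $r_{l+1}/r_l\le e^{-1/(2d)}$, so $\Pi(r)=\max_jr^{q-j}r_1\cdots r_j$. Moreover $\mathbb Ec_j^2$ is within a factor $e^d$ of $(r_1\cdots r_j)^2$. Consequently
$$\mathbb E|\chi(z)|^2\ge e^{-d}\,\Pi(|z|)^2.\tag{10}$$

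By Markov's inequality, it is likely that $|c_j|\le ne^{d/2}r_1\cdots r_j$ for all $j$. Then $|\chi(z)|\le e^{Cd}\Pi(|z|)$ everywhere. Jensen's formula gives $\prod_l\max(r,|\lambda_l|)\le e^{Cd}\Pi(r)$ for all $r>0$. Take logarithms and average, using the identity
$$\log(r+s)=\int_0^\infty\log\max(ry,s)\,\frac{dy}{(1+y)^2}.$$
This yields
$$\prod_l(r+|\lambda_l|)\le e^{Cd}\prod_l(r+r_l)\le e^{Cd}\,\Pi(r).\tag{11}$$
The last step uses $\sum_l\min(r/r_l,r_l/r)\le Cd$, which follows from the geometric spacing of the $r_l$.

Now put $s=g^2/(2n)$ and
$$\Psi(z)=\mathbf 1\{\sigma_{\min}(zD^{-1}-G)\ge s\}\,\Pi(|z|)^2/|\chi(z)|^2.$$
Since $\chi(z)=\det D\cdot\det(zD^{-1}-G)$, Lemma 7, (10) and (8) give $\mathbb E\Psi(z)\le e^{Cd}$. It is therefore likely that the area integral of $\Psi$ over $|z|\le n+1$ is at most $e^{Cd}$.

Fix $j$, and consider the annulus $g/(2n)\le|z-\lambda_j|\le g/n$. On it we have $\sigma_{\min}(zI-M)\ge s$, so the indicator in $\Psi$ equals one. Its area is at least $e^{-Cd}$. It thus contains a point with $\Psi(z)\le e^{Cd}$. By (11), this point satisfies
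$$\prod_l\frac{|z-\lambda_l|}{|z|+|\lambda_l|}\ge e^{-Cd}.$$
The factor with $l=j$ is at most one. For $l\ne j$, replacing $z$ by $\lambda_j$ changes the numerator and denominator by relative amounts $O(1/n)$, because $|\lambda_j|+|\lambda_l|\ge|\lambda_j-\lambda_l|\ge g$. This proves (9). ∎

**Lemma 9.** *Let $M$ be as in Lemma 8, and let $E=DG_1$, where $G_1$ is an independent $q\times h$ standard Gaussian matrix. It is likely that $\|E\|\le n$ and that some real symmetric $Y_0$ satisfies*
$$e^{-CK}I\preceq Y_0\preceq e^{CK}I,\qquad MY_0+Y_0M^T+2EE^T\succeq e^{-CK}I.\tag{12}$$

*Proof.* The bound on $\|E\|$ is likely by the standard Gaussian norm estimate. Condition on an $M$ that satisfies Lemma 8. Put $\eta=g/n$ and $\mathcal I=\{l:\operatorname{Re}\lambda_l<\eta/2\}$. For $l\in\mathcal I$ put $\zeta_l=\eta-\lambda_l$, so that $\operatorname{Re}\zeta_l>\eta/2$. Let $w_l$ be the rows of $W=V^{-1}E$, and define
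$$\Gamma_{jl}=\frac{w_jw_l^*}{\zeta_j+\bar\zeta_l},\qquad j,l\in\mathcal I.$$
We first show that $\Gamma\succeq e^{-CK}I$ is likely.

**Step 1: Interpolating functions.** Let $b_l(z)=(z-\zeta_l)/(z+\bar\zeta_l)$. Fix $j\in\mathcal I$, and let $\bar j$ index the conjugate eigenvalue, so that $\bar j=j$ if $\lambda_j$ is real.

Start with $\Theta=I_h$ and process the indices $l\in\mathcal I\setminus\{j,\bar j\}$ in turn. At index $l$, choose a rank-one orthogonal projection $P_l$ with $w_l\Theta(\zeta_l)(I-P_l)=0$. Then multiply $\Theta$ on the right by $I-P_l+b_lP_l$.

The final $\Theta$ has norm at most one in the closed right half-plane, and $w_l\Theta(\zeta_l)=0$ for every processed $l$. Its determinant is the product of the corresponding $b_l$. For $l\ne j$ we have $|\zeta_j+\bar\zeta_l|\le(1+2/n)(|\lambda_j|+|\lambda_l|)$. Every factor in (9) is at most one, so (9) and (8) give
$$\|\Theta(\zeta_j)\|\ge|\det\Theta(\zeta_j)|^{1/h}\ge e^{-Cd/h}\ge e^{-CK}.$$
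Choose a unit vector $u$ that attains this norm, and set
$$f_j(z)=\frac{b_{\bar j}(z)\,\Theta(z)u}{1+z},$$
omitting the factor $b_{\bar j}$ if $\bar j=j$. When present, that factor has modulus at least $g/(2n+2)$ at $\zeta_j$. Thus
$$w_lf_j(\zeta_l)=0\ \ (l\in\mathcal I\setminus\{j\}),\qquad\|f_j(\zeta_j)\|\ge e^{-CK},\qquad\frac1{2\pi}\int_{\mathbb R}\|f_j(\mathrm i\omega)\|^2d\omega\le1.$$
Given $M$, the function $f_j$ depends only on the rows $w_l$ with $l\ne j,\bar j$.

**Step 2: Anticoncentration.** Represent $E$ as $E_0+e^{-K}G'$, with $G'$ standard Gaussian and independent of $E_0$. Let $v$ be the normalized real part of column $j$ of $V$. The vector $V^{-1}v$ is supported on $\{j,\bar j\}$, and its $j$th entry is at least $1/2$.

Condition on $E_0$ and $(I-vv^T)G'$. This determines $f_j$, while $v^TG'$ remains a standard Gaussian row. Either the real or the imaginary part of $w_jf_j(\zeta_j)$ is then Gaussian with standard deviation at least $e^{-K}\|f_j(\zeta_j)\|/3$. Its modulus is below $n^{-2}$ times that standard deviation with probability at most $n^{-2}$. By a union bound, it is likely that
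$$|w_jf_j(\zeta_j)|\ge e^{-CK}\quad\text{for all }j\in\mathcal I.$$

For a complex row vector $y$, put $\varphi(\omega)=\sum_{l\in\mathcal I}y_lw_l/(\zeta_l-\mathrm i\omega)$. Cauchy's formula gives
$$\frac1{2\pi}\int\|\varphi\|^2d\omega=y\Gamma y^*,\qquad\frac1{2\pi}\int\varphi(\omega)f_j(\mathrm i\omega)\,d\omega=y_jw_jf_j(\zeta_j).$$
By Cauchy–Schwarz, $y\Gamma y^*\ge e^{-CK}|y_j|^2$ for every $j$. Hence $\Gamma\succeq e^{-CK}I$. We also have $\|W\|\le e^{CK}$ and $\operatorname{tr}\Gamma\le\|W\|_F^2/\eta\le e^{CK}$.

**Step 3: The Lyapunov matrix.** List the indices in $\mathcal I$ first, and split $\Lambda$ and $W$ accordingly into parts marked $-$ and $+$. Either part may be empty. The definition of $\Gamma$ gives
$$\Lambda_-\Gamma+\Gamma\Lambda_-^*=2\eta\Gamma-W_-W_-^*.$$
The inequality $2\|a+b\|^2\ge\|a\|^2-2\|b\|^2$ gives $2WW^*\succeq\operatorname{diag}(W_-W_-^*,-2W_+W_+^*)$. Put $\widetilde Y=\operatorname{diag}(\Gamma,\alpha I)$ with $\alpha=(1+2\|W\|^2)/\eta$. Since $\Lambda_++\Lambda_+^*\succeq\eta I$,
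$$\Lambda\widetilde Y+\widetilde Y\Lambda^*+2WW^*\succeq\operatorname{diag}(2\eta\Gamma,I)\succeq e^{-CK}I.$$
Multiply by $V$ on the left and $V^*$ on the right, and take entrywise real parts. As $M$ and $E$ are real, $Y_0=\operatorname{Re}(V\widetilde YV^*)$ satisfies (12). ∎

**Construction of the scheme.** Let $\widehat A$ be the Gaussian matrix whose rows were normalized to give $A$. Write its first $q$ rows as $[G_1\ \ G]$, where $G_1$ has $h$ columns. Apply Lemmas 8 and 9 to $M=DG$ and $E=DG_1$. Define
$$Y=\begin{pmatrix}I+E^TY_0^{-1}E&E^T\\E&Y_0\end{pmatrix},\qquad S=E(I+E^TY_0^{-1}E)+ME.$$
The Schur complement of $Y_0$ in $Y$ is $I$. Block factorization therefore shows that $Y\succ0$ and $\|Y\|,\|Y^{-1}\|\le e^{CK}$.

Let $H$ be the $n\times n$ matrix whose first $h$ rows are $[I\ \ {-S^T}]\,Y^{-1}$ and whose last $q$ rows are $[E\ \ M]$. Then $\|H\|\le e^{CK}$, and by (12),
$$HY=\begin{pmatrix}I&-S^T\\S&EE^T+MY_0\end{pmatrix},\qquad HY+YH^T\succeq e^{-CK}I.\tag{13}$$

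We now write $H=BA$ with $B$ sparse. For $l\le q$, row $h+l$ of $H$ is $e^{-l/d}$ times row $l$ of $\widehat A$. For $1\le t\le h$, expand row $t$ of $H$ in the rows $tn+1,\dots,(t+1)n$ of $\widehat A$, with indices taken modulo $m$.

These $n$ rows are distinct, so they form a standard Gaussian matrix. Such a matrix satisfies $\mathbb P(\sigma_{\min}\le\epsilon)\le\sqrt n\,\epsilon$ (see Banks et al., 2020, Theorem 1.4G). It is thus likely that all $h$ inverses have norm at most $n^3$. It is also likely that $\|\widehat A\|\le n^2$. We obtain $H=BA$ with $|B_{ti}|\le e^{CK}$.

Since $(h+1)n\le km$, each equation has been used for at most $k$ unknowns. Add pairs with $B_{ti}=0$ until each equation has exactly $k$. Set
$$p_{it}=\frac1{km},\qquad s_{it}=\gamma\,km\,B_{ti},$$
with $\gamma$ chosen below.

**Convergence.** The error $y_j=x_j-x^*$ satisfies $y_{j+1}=y_j-\gamma H_jy_{j-\tau_j}$. The matrices $H_j=km\,B_{ti}e_ta_i^T$ are independent and have mean $H$. Use the inner product $\langle y,y'\rangle=y^TY^{-1}y'$ and its norm $|\cdot|$. By (13) and the bounds above, there are numbers $e^{-CK}\le\beta\le L\le e^{CK}$ such that
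$$\langle y,Hy\rangle\ge\beta|y|^2,\qquad|H_jy|\le L|y|\qquad\text{for all }y.$$
Take $\gamma=\beta/((4\tau+2)L^2)$. Put $v_j=\mathbb E|y_j|^2$, and let $\bar v_j$ be the largest $v_l$ with $\max(0,j-2\tau)\le l\le j$. The triangle inequality in $L^2$ gives $\mathbb E|y_j-y_{j-\tau_j}|^2\le(\tau\gamma L)^2\bar v_j$. Therefore
$$\begin{aligned}v_{j+1}&\le v_j-2\gamma\,\mathbb E\langle y_j,Hy_j\rangle+2\gamma\,\mathbb E\langle y_j,H(y_j-y_{j-\tau_j})\rangle+\gamma^2L^2\bar v_j\\&\le(1-2\gamma\beta)v_j+(2\tau+1)\gamma^2L^2\bar v_j\\&=(1-2\gamma\beta)v_j+\tfrac12\gamma\beta\,\bar v_j.\end{aligned}$$
Since $\gamma\beta\le1/(4\tau+2)$, we have $1-2\gamma\beta\ge0$ and $(1-\gamma\beta)^{2\tau}\ge1/2$. Induction now gives $v_j\le(1-\gamma\beta)^jv_0$. Here $\gamma\beta\ge e^{-CK}/(\tau+1)$, and returning to the Euclidean norm costs a factor $e^{CK}$. The theorem follows from $K\le3K_0$. ∎

### Proof of Theorem 5

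Put $R_0=\exp(c_0n/\sqrt N)$. Suppose that (3) holds and that $R$, $n$ and $\|A^{-1}\|$ are all below $R_0$. Then $N\le n^2$, and (3) also holds with $R_0$ in place of $R$. Taking $j=1$ gives $\|B\|\le(1+R_0)R_0$.

On $\mathbb C^n$ define the norm
$$|y|=\sup_{j\ge0}\,(1-1/R_0)^{-j}\|(I-BA)^jy\|.$$
It satisfies $\|y\|\le|y|\le R_0\|y\|$, and in it $I-BA$ has operator norm at most $1-1/R_0$.

Round the entries of $B$ toward zero to multiples of $1/(2NR_0^2)$, obtaining $B'$. Then $\|(B-B')A\|\le1/(2R_0^2)$, so $I-B'A$ has operator norm at most $1-1/(2R_0)$ in the new norm. Hence $\operatorname{spec}(B'A)\subset\Omega_K$ for $K=\log(17R_0)$. The matrix $B'$ belongs to a deterministic family of size at most $e^{CNK}$. The union bound (7) completes the proof. ∎
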